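\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\x}{\mathsf x}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\thetah}{\theta_{\rm h}}

\title{\bf A Short Proof of the Minimax Rate for\\
Manifold-Aligned Generative Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising score matching at one noise level can recover a law that lives on
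an unknown manifold. Tian and Shen proved that their localized spline-RePU
estimator does so at the minimax $W_2$ rate $n^{-(\eta+1)/(2\eta+d)}$, for
smoothness $\eta>2$ and intrinsic dimension $d>2$. We give a simpler proof
for the same estimator, over the same range of parameters and with no
logarithmic loss. We treat the score equation as a family of moment
conditions on the ratio of two smoothed densities. One integration by parts
on the manifold identifies the test functions, and one commutator lemma shows
that the conditions are stable in $L^p$. The fitting sample then enters
through one $L^p$ moment and one sum of variances. The argument needs no
Green function, no pointwise bound on a wavelet projection kernel, no Hessian
estimate over the feasible set, and no population minimizer.
\end{abstract}

\section{Introduction}

The difficulty of learning a distribution in Wasserstein distance depends on
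its smoothness and on the dimension of its support. For an $\eta$-smooth
density bounded below in dimension $d>2$, the minimax rate is
$n^{-(\eta+1)/(2\eta+d)}$. Wavelet estimators attain it on a cube
\citep{nilesweed}, and kernel estimators attain it on an unknown manifold
\citep{divol}. Diffusion models, which fit scores over a range of noise
levels, reach the same exponent in $W_1$ up to logarithmic factors
\citep{tang,fu,bonis}.

Manifold-aligned generative transport (MAGT), introduced by \citet{tian},
uses only one noise level. It fits a map from a low-dimensional source by
denoising score matching \citep{hyvarinen,vincent}. Theorem~2 of that paper,
its main result, gives the minimax $W_2$ rate for a constrained empirical
minimizer. The results above concern other estimators and do not imply it.
There are two obstacles. The loss controls a derivative of the density
error, whereas $W_2$ behaves like an $H^{-1}$ norm, so two orders have to be
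recovered from the first-order condition. Moreover, that condition is
available only if the many constraints on the estimator do not bind. The
original proof, which is the only one we know, overcomes these obstacles
with a long sequence of kernel, finite element, and curvature estimates.

We prove the theorem again, using none of the lemmas of \citet{tian}. The
simplification has three sources.
\begin{enumerate}
\item \textbf{Moment conditions.} We move all derivatives in the score
equation onto the test function. The residual is then a density ratio, which
is never differentiated. An exact identity shows that a root with a small
residual is the global constrained minimizer.
\item \textbf{Posterior expansions.} All Gaussian calculations follow from
one pointwise bound on the posterior and one Stein identity; see
Lemmas~\ref{lem:posterior} and~\ref{lem:expansion}.
\item \textbf{Stability.} A projection that almost commutes with the
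coordinate functions and is bounded on $L^2$ is bounded on $L^p$.
Lemma~\ref{lem:commutator} proves the version we need, and it serves for the
density and the support alike.
\end{enumerate}

Section~\ref{sec:magt} derives the moment conditions and compares the two
proofs. Section~\ref{sec:theory} specifies the estimator and states the
theorem, and Section~\ref{sec:discussion} comments on its scope. The
supplement contains the complete proof.

\section{MAGT as a system of moment conditions}\label{sec:magt}

\subsection{Score matching in law coordinates}

Let $\M\subset\R^D$ be a smooth, compact, connected $d$-manifold without
boundary, with volume $\nu$ and a smooth positive probability density
$\bar f$. A pair $\zeta=(r,v)$, made of a mean-zero function and a normal
field on $\M$, describes the law
\[
 P_\zeta=\Phi_\#(q\nu),\qquad q=\bar f+r>0,\qquad \Phi=I+v.
\]
Let $\phi$ be the density of $\epsilon Z$, where $Z\sim\mathcal N(0,I_D)$,
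and let $P_n$ be the empirical law of $X_1,\dots,X_n$. Put
$p_\zeta=\phi*P_\zeta$ and $p_n=\phi*P_n$. The exact MAGT loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
 \mathcal L_n(\zeta)
 &=\frac1n\sum_{i=1}^n\E_Z
   \bigl|\nabla\log p_\zeta(X_i+\epsilon Z)+Z/\epsilon\bigr|^2\\
 &=\int p_n\bigl(|\nabla\log p_\zeta|^2+2\Delta\log p_\zeta\bigr)
   +D/\epsilon^2,
\end{aligned}
\end{equation}
where the second line is Gaussian integration by parts. In the notation of
\citet{tian} it equals $(1-t)L_{n,t}$, with $\epsilon^2=t/(1-t)$.

\subsection{The score equation}

Write $\E_\zeta F=\int Fp_\zeta$, and define the residual and the weighted
Laplacian
\[
 \chi_\zeta=p_n/p_\zeta-1,\qquad
 \mathcal G_\zeta F=-\Delta F-\nabla\log p_\zeta\cdot\nabla F.
\]
Both have mean zero under $\E_\zeta$. For an increment $w=(a,b)$ and
$F=\log(p_{\zeta+w}/p_\zeta)$, expanding the square in~\eqref{eq:loss}
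therefore gives
\begin{equation}\label{eq:identity}
 \mathcal L_n(\zeta+w)-\mathcal L_n(\zeta)
 =\E_\zeta|\nabla F|^2
 +\E_\zeta\bigl[\chi_\zeta\{|\nabla F|^2-2\mathcal G_\zeta F\}\bigr].
\end{equation}
Let $B_w=\partial_\alpha\log p_{\zeta+\alpha w}|_{\alpha=0}$ and
$G_w=\mathcal G_\zeta B_w$. These functions are linear in $w$, and we
suppress their dependence on $\zeta$. Stationarity along a space $\V$ of
increments means that
\begin{equation}\label{eq:score}
 \E_\zeta[\chi_\zeta G_w]=0\qquad\text{for all }w\in\V.
\end{equation}

\subsection{Comparisons with earlier arguments}

Table~\ref{tab:compare} lists what has been replaced. From \citet{tian} we
keep the plan of constructing a root by Brouwer's theorem in a finite-$p$
ball, and of testing the score equation with the solution of an elliptic
problem multiplied by the fitted density. The latter is a form of
Aubin--Nitsche duality. Our treatment of the reference laws and of the pilot
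also follows their outline.

\begin{table}[ht]
\centering\footnotesize
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step}&\textbf{\citet{tian}}&\textbf{This paper}\\
\midrule
Wavelets&Pointwise kernel bounds for the composite cutoff&
Supports of the atoms and decay of coefficients\\\addlinespace
Gaussian analysis&Replica integrals, differentiated Laplace expansions,
midpoint coordinates, geodesic flow&
One posterior bound and one Stein identity\\\addlinespace
$L^p$ stability&Green functions, annular energy estimates, Lipschitz
truncation; a matrix algebra for the normal block&
One commutator lemma for both blocks\\\addlinespace
Minimality&Tangent and normal Hessian bounds on the whole feasible set&
Identity~\eqref{eq:identity} at one point\\\addlinespace
Sampling error&Uniform and integrated noise bounds, comparison of empirical
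processes, a dual $H^3$ bound&
One $L^p$ moment and one sum of variances\\\addlinespace
Conclusion&Population root and transfer theorem&
Direct comparison with the truth\\
\bottomrule
\end{tabularx}
\end{table}

The replacements have precedents. Score matching is known to be a method of
moments; see \citet{nagai}. Small-noise expansions near a manifold appear in
\citet{li} and \citet{brosse}, and \citet{rawal} uses a posterior Stein
identity in a chart. Raising the exponent $p$ in small steps is the bootstrap
of \citet{shin}, and the passage from commutators to banded approximations
is developed by \citet{grochenig}. The near invariance of a spline space
under multiplication is called superapproximation, or the discrete commutator
property \citep{nitsche,bertoluzza}. We prove each of these in the form in
which it is used.

\section{Theory}\label{sec:theory}

\subsection{Model}

Let $\mathcal U$ be a smooth, compact, connected $d$-manifold without
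boundary. We write $C^\gamma$ for the H\"older--Zygmund spaces,
$\|\cdot\|_{i,p}$ for the $W^{i,p}$ norm, and $\|\cdot\|_p$ for the $L^p$
norm. For pairs, $\|(r,v)\|_{\mathcal C}=\|r\|_\infty+\|v\|_{1,\infty}$.

\begin{assumption}[Source]\label{as:source}
The base law $\pi$ has a positive $C^\eta$ density on $\mathcal U$, where
$\eta>2$.
\end{assumption}

\begin{assumption}[Transports]\label{as:transport}
The class $\mathcal H_*$ consists of embeddings $\mathcal U\to\R^D$ with a
common upper bound on the $C^{\eta+1}$ norm, and common positive lower bounds
on the Jacobian singular values and on the reach of the image.
\end{assumption}

The observations are independent with law $P^*=P_{h^*}=h^*_\#\pi$ for some
$h^*\in\mathcal H_*$. \citet{tian} impose additional interiority conditions
on $\mathcal H_*$, which we do not need. For a constant $c_t\in(0,1]$, set
\[
 \beta=\frac{\eta+2}2,\qquad
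 J=\Bigl\lfloor\frac{\log_2n}{2\eta+d}\Bigr\rfloor,\qquad
 \delta=2^{-J},\qquad \epsilon^2=c_t\delta^2.
\]
Thus $2<\beta<\eta$ and $(n\delta^d)^{-1/2}\asymp\delta^\eta$.

\subsection{Localized spline-RePU coordinate estimator}

The estimator uses two biorthogonal spline wavelet bases
$\{\psi_{jk}\}_{j\ge-1}$ on a reference manifold, one for functions and one
for normal fields. They come from the construction of \citet{dahmen}, with
regularity and cancellation above $\eta+3$. Each $g\in L^2$ has the expansion
$\sum c_{jk}(g)\psi_{jk}$, where
$c_{jk}(g)=\int g\cdot\widetilde\psi_{jk}\,d\nu$. We use only the locality of
the primal atoms and the coefficient bounds contained in the Besov norm
equivalences:
\begin{itemize}
\item[(B1)] Each $\psi_{jk}$ is supported in a ball of radius $C2^{-j}$, the
balls of one level have bounded overlap, and
$\|\psi_{jk}\|_{i,\infty}\le C2^{j(i+d/2)}$ for $0\le i\le4$.
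\item[(B2)] For $0\le i\le4$, $1<p<\infty$ and $0<\gamma\le\eta+1$,
\[
 \|(c_{jk}(g))_k\|_{\ell^p}\le C_p2^{-j(i+d/2-d/p)}\|g\|_{i,p},\qquad
 |c_{jk}(g)|\le C_\gamma2^{-j(\gamma+d/2)}\|g\|_{C^\gamma}.
\]
\end{itemize}
No locality of the dual atoms is assumed. One coarse scalar atom $\varphi_0$,
the pivot, is normalized to have integral one. The next definition collects
the specification of \citet{tian}.

\begin{definition}[The estimator]\label{def:estimator}\leavevmode
\begin{enumerate}
\item \textbf{References.} Fix $a_0,\lambda,\rho>0$ and finitely many smooth
laws $\bar P_m=\bar f_m\nu_m$, with $\bar f_m\ge\lambda$, on manifolds $\M_m$
of reach at least $\rho$. They are chosen so that every truth is within
$a_0$ of some $\bar P_m$ in $W_2$, and so that the following holds. If $m$ is
\emph{admissible}, meaning $W_2(P^*,\bar P_m)\le3a_0$, then
$P^*=P_{\zeta^*}$ over $\M_m$ with
\begin{equation}\label{eq:truth}
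 \|r^*\|_\infty\le\lambda/8,\qquad \|v^*\|_{1,\infty}\le\rho/8,\qquad
 \|r^*\|_{C^\eta}+\|v^*\|_{C^{\eta+1}}\le C.
\end{equation}

\item \textbf{Features.} A hidden parameter $\thetah$ ranges over a compact
box and determines a tangent RePU field $F_{\thetah}$, uniformly bounded in
$C^{\eta+3}$. Let $\Psi$ be the time-one flow of
$c_{\rm flow}\epsilon^2F_{\thetah}$, for a small fixed $c_{\rm flow}$. A
scalar atom $\psi$ is replaced by $(\psi\circ\Psi)\operatorname{Jac}\Psi$,
and a normal atom by the normal part of $\psi\circ\Psi$.

\item \textbf{Candidates.} In terms of the transformed atoms, a candidate is
a pair
\[
 r=\sum_{j\le J,\,k}\theta^{\rm den}_{jk}
   \Bigl(\psi^{\rm den}_{jk}-\varphi_0\int\psi^{\rm den}_{jk}d\nu\Bigr),
 \qquad v=\sum_{j\le J,\,k}\theta^{\rm nor}_{jk}\psi^{\rm nor}_{jk},
\]
with the pivot omitted from the first sum, such that
\begin{gather}
 |\theta^{\rm den}_{jk}|\le A2^{-j(\beta+d/2)},\qquad
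 |\theta^{\rm nor}_{jk}|\le A2^{-j(\beta+1+d/2)},\label{eq:box}\\
 \bar f_m+r_{\le j_0}\ge\lambda/2,\qquad
 \|v_{\le j_0}\|_{1,\infty}\le\rho/2.\label{eq:coarse}
\end{gather}
The subscript $\le j_0$ truncates the sums. The constant $A$ is so large that
the coefficients of every admissible $\zeta^*$ satisfy~\eqref{eq:box} with
$A/8$. The fixed level $j_0$ is so large that~\eqref{eq:box} implies
$\|\zeta-\zeta_{\le j_0}\|_{\mathcal C}\le\min(\lambda,\rho)/16$.

\item \textbf{Pilot.} Two further samples have sizes comparable to $n$. The
index $\widehat m$ minimizes the $W_2$ distance from $\bar P_m$ to the
empirical law of the first. Let $\pr$ be the nearest-point projection onto
$\M_{\widehat m}$, let $x_i=\pr X_i$, and use the untransformed bases through
level $J$. The density $\widetilde f$ is the wavelet projection estimator
from the $x_i$ of the first sample, clipped and then normalized. The
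clipping interval is a fixed compact subset of $(0,\infty)$ that contains
the values of every admissible $q^*=\bar f_m+r^*$ with a margin. The
coefficients of $\widetilde v$ are the means of
$(X_i-x_i)\cdot\widetilde\psi_{jk}(x_i)/\widetilde f(x_i)$ over the second
sample. Put $\widetilde\zeta=(\widetilde f-\bar f_{\widehat m},\widetilde v)$.

\item \textbf{Fit.} A candidate over $\M_{\widehat m}$ is \emph{feasible} if
\[
 \|\zeta-\widetilde\zeta\|_{\mathcal C}\le r_n
 :=A_{\rm pil}\bigl\{\delta^{\eta-1}
   +\delta^{-1}\sqrt{Q_J(1+J)\log n/n}\bigr\}
 \asymp\delta^{\eta-1}\log n,
\]
where $Q_J\asymp\delta^{-d}$ counts the coefficients. Let $\widehat\zeta$ be
a measurable minimizer of $\mathcal L_n$, jointly over $\thetah$ and the
feasible candidates. The estimator $\widehat h$ is a transport with
$\widehat h_\#\pi=P_{\widehat\zeta}$. A fixed reference transport is
returned if no candidate is feasible, or if a pilot observation lies outside
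the $\rho$-tube around $\M_{\widehat m}$.
\end{enumerate}
\end{definition}

The loss and the risk depend on a transport only through its law. The
choice of $\widehat h$ among the maps with law $P_{\widehat\zeta}$ therefore
plays no role, and neither does the realization of splines by RePU networks.

\begin{theorem}[MAGT minimax rate; \citealp{tian}]\label{thm:main}
Let $d>2$, and let Assumptions~\ref{as:source}--\ref{as:transport} hold.
There is $c_*>0$ with the following property. For each $c_t\in(0,c_*]$, the
estimator of Definition~\ref{def:estimator} satisfies
\[
 \sup_{h^*\in\mathcal H_*}\E\,W_2(P_{h^*},P_{\widehat h})
 \le C(c_t)\,n^{-(\eta+1)/(2\eta+d)}
\]
once $n$ is large enough.
\end{theorem}

\paragraph*{Proof strategy.}
To leading order, $G_{(a,0)}$ is an elliptic operator on the manifold applied
to $a/q$, and $G_{(0,b)}$ is linear in the normal part of the noise. This
makes~\eqref{eq:score} a stable projection method in $L^p$, with a root at
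distance of order $\delta^\eta$ from the truth. For large $p$ the root
satisfies every constraint, and~\eqref{eq:identity} shows that it is the
minimizer. Finally, each function in the unit ball of $H^1$ is within
$O(\delta)$ of a test function $G_w$, up to a constant. The $H^{-1}$ error is
thus $\delta\cdot\delta^\eta$ plus a linear statistic of the same order.

\section{Discussion}\label{sec:discussion}

The proof shows where each hypothesis acts. The condition $\eta>2$ gives the
candidates two bounded derivatives in density, leaves room in the boxes, and
makes the pilot radius smaller than the noise level. A small $c_t$ is needed
only in Lemma~\ref{lem:stability}, and $d>2$ only in the eigenvalue sum of
Lemma~\ref{lem:noise}. The hidden parameter costs nothing, because the two
statistics that control the error do not involve it. The theorem therefore
holds for any family of bases that satisfies (B1)--(B2) uniformly.

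Like the original theorem, the result concerns the exact loss. The matching
lower bound and the finite-anchor approximation are separate statements in
\citet{tian}, and we do not revisit them.

\section*{Supplementary Materials}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs for Section~\ref{sec:theory}}

\paragraph*{Conventions.}
Fix an admissible reference and a hidden parameter, and drop both from the
notation. All constants are uniform in these choices, in the truth, and in
$n$. They may depend on Lebesgue exponents. In
Appendices~\ref{app:spline}--\ref{app:stability} they do not depend on $c_t$.
The conjugate exponent of $p$ is $p'$. We put $p_*=\phi*P^*$ and write
$\|\cdot\|_{\zeta,p}$ for the norm of $L^p(p_\zeta)$. For $w=(a,b)$, let
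\[
 |w|_\epsilon=|a|+|b|/\epsilon,\qquad
 \|w\|_{(p)}=\|a\|_p+\|b\|_p/\epsilon.
\]
For either basis, $\Pi$ is truncation at level $J$ and $V$ is its range. We
write $V^{\rm den}$ or $V^{\rm nor}$ when the distinction matters. Let
$V^\circ$ be the mean-zero part of $V^{\rm den}$, and let
$\V=V^\circ\times V^{\rm nor}$. The parameters $\theta_{jk}$ of an element of
$\V$ are its nonpivot coefficients $c_{jk}$. The corrected truncation
$\Pi^\circ g=\Pi g+\varphi_0\int(g-\Pi g)\,d\nu$ preserves integrals. The
symbol $\x$ denotes any of the coordinate functions $\x_1,\dots,\x_D$ on $\M$.

\paragraph*{Classical results.}
Besides the Poincar\'e inequality and Brouwer's theorem, we use four facts.
\begin{itemize}
\item[(F1)] Let $L=-q^{-1}\operatorname{div}(\mathbf A\nabla\,\cdot\,)$ on
$\M$, where $q>0$, $\mathbf A$ is symmetric and uniformly elliptic, and
$\mathbf A,q,1/q$ are bounded in $W^{2,\infty}$. If $\int gq\,d\nu=0$, then
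$Lu=g$ has a unique solution with $\int uq\,d\nu=0$, and
$\|u\|_{i+2,p}\lesssim\|g\|_{i,p}$ for $i=0,1$ and $1<p<\infty$
\citep[Chapters 8--9, applied in charts]{gilbarg}.
\item[(F2)] For probability densities $q,q'\ge c>0$ on $\M$,
$W_2(q\nu,q'\nu)\lesssim\sup_{\|g\|_{1,2}\le1}\int(q-q')g\,d\nu$
\citep{peyre,divol}.
\item[(F3)] The Laplacian of $\M$ has an orthonormal eigenbasis
$(g_k)_{k\ge1}$ with eigenvalues $\vartheta_k\ge0$ that satisfy
$1+\vartheta_k\asymp k^{2/d}$ \citep{chavel}.
\item[(F4)] A sum $\Sigma$ of $n$ independent copies of a centered variable
$Y$ satisfies, for $s>2$ and $t>0$,
\begin{gather*}
 \E|\Sigma|^s\le C_s\{(n\E Y^2)^{s/2}+n\E|Y|^s\},\\
 \mathbb P(|\Sigma|>t)\le2\exp\{-c_st^2/(n\E Y^2)\}+C_sn\E|Y|^s/t^s
\end{gather*}
\citep{rosenthal,fuk}.
\end{itemize}

\paragraph*{Proof roadmap.}
Appendix~\ref{app:main} assembles the theorem.
Appendices~\ref{app:spline}--\ref{app:stability} are deterministic and lead
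to the stability of the score equation. Appendix~\ref{app:noise} contains the
probability estimates, and Appendix~\ref{app:root} identifies the minimizer
and bounds its error. Each lemma depends only on earlier ones.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix the exponents
\begin{equation}\label{eq:exponents}
 \sigma=\min(1,\eta-\beta)/3,\qquad p=(d+\eta+1)/\sigma,
\end{equation}
and let $c_*$ be the constant of Lemma~\ref{lem:stability} for this $p$.
Lemma~\ref{lem:noise} defines two statistics $\Lambda_n$ and $\Xi_n$, which
do not depend on the hidden parameter, with
$\E\Lambda_n^p\lesssim\delta^{\eta p}$ and $\E\Xi_n\lesssim\delta^{\eta+1}$.
Let $\mathcal E$ be the intersection of $\{\Lambda_n\le\delta^{\eta-\sigma}\}$
with the pilot event of Lemma~\ref{lem:pilot}. By Markov's inequality,
\[
 \mathbb P(\mathcal E^c)\lesssim\delta^{\sigma p}+n^{-1}
 \lesssim\delta^{\eta+1}.
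\]
The joint minimizer $\widehat\zeta$ also minimizes the loss with its own
hidden parameter held fixed. On $\mathcal E$, Lemmas~\ref{lem:root}
and~\ref{lem:weak} hold for all hidden parameters at once, so
\[
 W_2(P^*,P_{\widehat h})\lesssim\delta(\delta^\eta+\Lambda_n)+\Xi_n.
\]
On $\mathcal E^c$ the distance is bounded, since all the laws are supported
in a fixed ball. Taking expectations gives the bound
$C\delta^{\eta+1}\asymp n^{-(\eta+1)/(2\eta+d)}$. \qed

\subsection{Law coordinates and spline spaces}\label{app:spline}

\paragraph*{References.}
For completeness, we recall why item~1 of Definition~\ref{def:estimator} can
be arranged. Consider all pairs of a $C$-bi-Lipschitz map with $C^{\eta+1}$
norm at most $C$ and a source density that is at least $1/C$ and has $C^\eta$
norm at most $C$. For large $C$ this set contains every $(h^*,\pi)$ and its
close smooth approximations. It is compact in $W^{2,\infty}\times L^\infty$,
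and it has uniform lower bounds $\rho$ and $\lambda$ for the reach and the
induced density. Suppose two sequences in the set, the second one smooth,
induce laws whose $W_2$ distance tends to zero. Along a subsequence their
limits induce the same law and so have the same image. The first image is
then eventually a normal graph over the second, with
$\|(r,v)\|_{\mathcal C}\to0$. Hence some $a_0>0$ gives the first two bounds
in~\eqref{eq:truth}, and a finite $a_0$-net of smooth laws gives the
references. The third bound holds because $\pr\circ h^*$ and its inverse are
bounded in $C^{\eta+1}$.

\paragraph*{Features.}
The flow $\Psi$ is close to the identity in $C^{\eta+3}$. The two feature
transformations and their inverses are therefore uniformly bounded on the
spaces in (B1)--(B2), and they change the diameters of supports by a bounded
factor. Thus (B1)--(B2) hold uniformly for the transformed bases. The scalar
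transformation preserves integrals, so the pivot still has integral one.

\paragraph*{Regular pairs.}
Call a pair \emph{regular} if it is a convex combination of $\zeta^*$ and
candidates. By (B1) and~\eqref{eq:box}, the pivot coefficient of a candidate
is $O(\sum_j2^{-j\beta})=O(1)$. Since $\beta>2$, summation over the levels
and~\eqref{eq:truth}--\eqref{eq:coarse} show that regular pairs satisfy
\[
 q\ge7\lambda/16,\qquad \|v\|_\infty\le9\rho/16,\qquad
 \|q\|_{2,\infty}+\|v\|_{3,\infty}\lesssim1.
\]
As $\pr\circ\Phi=I$, the map $\Phi$ is uniformly bi-Lipschitz onto
$S=\Phi(\M)$. We use it to identify functions on $\M$ and on $S$, which
changes Sobolev norms of order at most three by bounded factors. The density
$f$ of $P_\zeta$ on $S$ is bounded below and bounded in $W^{2,\infty}$. The
operator
\[
 Lu=-\Delta_Su-\nabla_S\log f\cdot\nabla_Su
\]
has the form in (F1), with $\mathbf A=q(D\Phi^\top D\Phi)^{-1}$.

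Let $T$ and $N=I-T$ be the tangent and normal projections of $S$. A vector
$b$ normal to $\M$ at $x$ is annihilated by $D\pr$ at $\Phi(x)$. Hence
$Tb=D\Phi\,D\pr(Tb)=-D\Phi\,D\pr(Nb)$, and
\begin{equation}\label{eq:transversal}
 |Nb|\gtrsim|b|.
\end{equation}

\begin{lemma}[Approximation and products]\label{lem:spline}
Let $1<p<\infty$, $p\le s\le\infty$, $0\le i,l\le4$, and
$\gamma=i-l-d/p+d/s$.
\begin{itemize}
\item[(a)] If $\gamma>0$, then
$\|g-\Pi g\|_{l,s}\lesssim\delta^\gamma\|g\|_{i,p}$. If $\gamma<0$, then
$\|\Pi g\|_{l,s}\lesssim\delta^\gamma\|g\|_{i,p}$. For $s=\infty$ and
$0<\alpha\le\eta+1$, both hold with $\|g\|_{C^\alpha}$ on the right and
$\gamma=\alpha-l$.
\item[(b)] If $g\in V$, $i\le2$ and $l+d/p-d/s<4$, then
$\|(I-\Pi)(\x g)\|_{l,s}\lesssim\delta^{\gamma+1}\|g\|_{i,p}$.
\item[(c)] A candidate density satisfies $\|q\|_{3,\infty}\lesssim\delta^{-1}$
and $\|(I-\Pi)(qu)\|_{l,p}\lesssim\delta^{3-l}\|u\|_{3,p}$ for $l\le2$.
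\end{itemize}
The scalar bounds for $I-\Pi$ also hold for $I-\Pi^\circ$.
\end{lemma}

\begin{proof}
By (B1)--(B2), level $j$ of $g$ has $W^{l,s}$ norm at most $C2^{-j\gamma}$
times the relevant norm of $g$. Summing proves (a).

For the products, we freeze the multiplier on each atom. Let $\x_{jk}$ and
$u_{jk}$ be the means of $\x$ and $u$ over the ball in (B1). Modulo $V$,
\[
 \x g\equiv\sum_{j\le J,\,k}c_{jk}(g)(\x-\x_{jk})\psi_{jk},\qquad
 qu\equiv\bar fu+\sum_{j\le J,\,k}c_{jk}(r)(u-u_{jk})\psi_{jk}.
\]
Level $j$ of the first sum has $W^{4,p}$ norm $O(2^{j(3-i)}\|g\|_{i,p})$, so
the sum has norm $O(\delta^{i-3}\|g\|_{i,p})$. By the Leibniz rule and the
Poincar\'e inequality on each ball, level $j$ of the second sum has $W^{3,p}$
norm $O(2^{j(2-\beta)}\|u\|_{3,p})$, which is summable. Applying (a) to the
right-hand sides proves both product bounds. Finally,
$\|q\|_{3,\infty}\lesssim\sum_{j\le J}2^{j(3-\beta)}\lesssim\delta^{-1}$, and
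$\|\Pi^\circ g-\Pi g\|_{4,\infty}\lesssim\|g-\Pi g\|_1$.
\end{proof}

For $g\in V$, we call the second bound in (a) the \emph{inverse inequality}.

\subsection{Posterior expansions}\label{app:posterior}

Fix a regular pair and let $Q(dx')=\phi(y-x')P_\zeta(dx')/p_\zeta(y)$ be the
posterior on $S$ given $y$. Put $\varrho=\dist(y,S)/\epsilon$. Integrating
over the $\epsilon$-ball around a nearest point gives
$p_\zeta(y)\gtrsim\epsilon^{d-D}e^{-(\varrho+1)^2/2}$. For $t\ge\varrho$ we
have $t^2-\varrho^2\ge(t-\varrho)^2\ge6(t-\varrho)-9$. Consequently,
\begin{equation}\label{eq:posterior}
 \phi(y-x')/p_\zeta(y)\lesssim
 \epsilon^{-d}\exp\{4\varrho-3|y-x'|/\epsilon\},\qquad x'\in S.
\end{equation}

Given a base point $x\in S$, write
\[
 y=x+\epsilon z,\qquad x'=x+\epsilon\xi,\qquad
 \av{F_0}(x)=\epsilon^{-d}\int e^{-|\xi|}F_0(x')\,P_\zeta(dx').
\]
The last kernel has bounded integrals in each variable. Hence
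$\|\av{F_0}\|_p\lesssim\|F_0\|_p$ for $1\le p\le\infty$, and
$\av{F_0}^2\lesssim\av{F_0^2}$. We write $F=O_z(F_0)$ if, for each $k\ge0$,
the $z$-derivatives of $F$ of order $k$ are bounded by $C_ke^{C_k|z|}F_0$.
Differentiating the posterior gives
$\nabla_zQ[F]=Q[\nabla_zF]+Q[\xi F]-Q[\xi]Q[F]$. Since $\varrho\le|z|$,
the bound~\eqref{eq:posterior} yields the rule
\begin{equation}\label{eq:rule}
 F(x',z)=O_z\bigl(e^{3|\xi|/2}F_0(x')\bigr)
 \quad\Longrightarrow\quad Q[F]=O_z(\av{F_0}).
\end{equation}
We regard $x\sim P_\zeta$ and $z\sim\mathcal N(0,I_D)$ as independent, so that
$y\sim p_\zeta$, and extend $\E_\zeta$ and $\|\cdot\|_{\zeta,p}$ to functions
of $(x,z)$. For finite $p$, the factors $e^{C|z|}$ then affect only
constants.

\begin{lemma}[Linearization]\label{lem:posterior}
For any increment $w=(a,b)$,
\begin{equation}\label{eq:crude}
 B_w=Q[a/q+(z-\xi)\cdot b/\epsilon]=O_z(\av{|w|_\epsilon}),\qquad
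 G_w=O_z(\epsilon^{-2}\av{|w|_\epsilon}).
\end{equation}
If $\zeta+w$ is also regular and $\|w\|_{(\infty)}\le1$, then
$p_{\zeta+w}/p_\zeta$ and its reciprocal are $O(e^{4\varrho})$, and both
$p_{\zeta+w}/p_\zeta-1$ and $\log(p_{\zeta+w}/p_\zeta)$ equal
$B_w+O_z(\av{|w|_\epsilon^2})$.
\end{lemma}

\begin{proof}
With $\mu=Q[\xi]$, the score is $(\mu-z)/\epsilon$. Thus
\begin{equation}\label{eq:D}
 \mathcal G_\zeta=-\epsilon^{-2}\D,\qquad
 \D=\Delta_z+(\mu-z)\cdot\nabla_z,
\end{equation}
and $\D$ preserves $O_z$ bounds. The likelihood ratio is
\[
 \ell_\alpha:=\frac{p_{\zeta+\alpha w}}{p_\zeta}
 =Q\Bigl[\Bigl(1+\frac{\alpha a}q\Bigr)
 \exp\Bigl\{\frac{\alpha(z-\xi)\cdot b}\epsilon
            -\frac{\alpha^2|b|^2}{2\epsilon^2}\Bigr\}\Bigr].
\]
Differentiating at zero gives~\eqref{eq:crude}. Under the further hypotheses
and for $0\le\alpha\le1$, \eqref{eq:posterior} gives
$\ell_\alpha\lesssim e^{4\varrho}$. Exchanging the two pairs changes
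$\varrho$ by at most one, so $1/\ell_\alpha\lesssim e^{4\varrho}$ as well.
By~\eqref{eq:rule}, $\partial_\alpha^i\ell_\alpha=O_z(\av{|w|_\epsilon^i})$
for $i=0,1,2$. Apply Taylor's formula in $\alpha$ to $\ell_\alpha$ and to
$\log\ell_\alpha$.
\end{proof}

\begin{lemma}[Leading terms]\label{lem:expansion}
Let $1<p<\infty$ and $u=a/q$. With main terms evaluated at $x$ and errors
measured in $\|\cdot\|_{\zeta,p}$,
\begin{align*}
 B_{(a,0)}&=u+O(\epsilon\|u\|_{1,p}),&
 \epsilon B_{(0,b)}&=z\cdot Nb+O(\epsilon\|b\|_{1,p}),\\
 \nabla B_{(a,0)}&=\nabla_Su+O(\epsilon\|u\|_{2,p}),&
 \epsilon^2\nabla B_{(0,b)}&=Nb+O(\epsilon\|b\|_{1,p}),\\
 G_{(a,0)}&=Lu+O(\epsilon\|u\|_{3,p}),&
 \epsilon^3G_{(0,b)}&=z\cdot Nb+O(\epsilon\|b\|_{1,p}).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Posterior moments.} Write $T,N$ for the projections at $x$, and $T'$
for the tangent projection at $x'$. For constant $e\in\R^D$, apply the
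divergence theorem on $S$ to $f(x')\phi(y-x')T'e$. This gives the Stein
identity
\begin{equation}\label{eq:stein}
 Q[T'(\xi-z)]=\epsilon\,Q[\nabla_S\log f+\mathbf H],
\end{equation}
where $\mathbf H$ is the mean curvature vector. It is normal to $S$, and
both fields on the right are uniformly Lipschitz. The $W^{3,\infty}$ bound
on $\Phi$ also gives
\[
 N\xi=O(\epsilon|\xi|^2),\qquad
 T'=T+\epsilon\,DT[T\xi]+O(\epsilon^2|\xi|^2).
\]
Since $\mu-Tz=Q[N\xi+(T-T')(\xi-z)+T'(\xi-z)]$, we conclude
from~\eqref{eq:rule} and~\eqref{eq:stein} that
\begin{equation}\label{eq:moments}
 \mu=Tz+O_z(\epsilon),\qquad
 Q[\xi\xi^\top]=\mu\mu^\top+\nabla_z\mu=Tzz^\top T+T+O_z(\epsilon).
\end{equation}
We need one more order in the tangential part of $\mu$. Differentiating
$T^2=T$ shows that $T\,DT[\cdot]=T\,DT[\cdot]\,N$. Applying $T$
to~\eqref{eq:stein} and using~\eqref{eq:moments}, we obtain
\[
 T\mu=Tz+\epsilon\nabla_S\log f(x)+\epsilon\Gamma(z)+O_z(\epsilon^2),
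 \qquad \Gamma(z)=T\,DT[Tz]\,Nz.
\]
The function $\Gamma$ is bilinear in $(Tz,Nz)$, so $\Delta_z\Gamma=0$ and
$Nz\cdot\nabla_z\Gamma=\Gamma$. Hence $\D\Gamma=-\Gamma+O_z(\epsilon)$. As
$\D(Tz)=T(\mu-z)$, the two curvature terms cancel:
\begin{equation}\label{eq:cancel}
 \D(T\mu)=\epsilon\nabla_S\log f(x)+O_z(\epsilon^2).
\end{equation}

\emph{Density increments.} Let $H=THT$ be the Hessian of $u$ on $S$ at $x$.
Let $R_k(x,x')$ be $u(x')$ minus the first $k$ of the terms $u(x)$,
$\epsilon\nabla_Su(x)\cdot\xi$, and $\epsilon^2\xi^\top H\xi/2$. Then
\begin{equation}\label{eq:taylor}
 \|\av{|R_k|}\|_p\lesssim\epsilon^k\|u\|_{k,p},\qquad k=1,2,3.
\end{equation}
Indeed, the derivatives of $R_k(x,\cdot)$ of order below $k$ vanish at $x$.
In a chart, Taylor's formula bounds $|R_k|$ by
\[
 C|x'-x|^k\Bigl\{\sum_{i<k}|D^iu(x)|
 +\int_0^1|D^ku(x+\alpha(x'-x))|\,d\alpha\Bigr\},
\]
and we apply Minkowski's inequality in the variable $x'-x$. Pairs that do
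not share a chart are a fixed distance apart and have weight
$O(\epsilon^{-d}e^{-c/\epsilon})$.

The first two expansions of $B_{(a,0)}=Q[u]$ follow from~\eqref{eq:rule},
\eqref{eq:moments} and~\eqref{eq:taylor} with $k=1,2$. For the third, write
\[
 Q[u]=u(x)+\epsilon\nabla_Su\cdot T\mu
 +\tfrac12\epsilon^2(z^\top Hz+\operatorname{tr}H)
 +O_z(\epsilon^3|H|+\av{|R_3|}).
\]
Apply $-\epsilon^{-2}\D$, and use~\eqref{eq:cancel} together with
$\D(z^\top Hz)=2\Delta_Su+O_z(\epsilon|H|)$.

\emph{Displacements.} Replacing $b(x')$ by $b(x)$ in~\eqref{eq:crude} and
using~\eqref{eq:moments} gives
\[
 \epsilon B_{(0,b)}=z\cdot Nb(x)
 +O_z\bigl(\epsilon|b(x)|+\av{|b-b(x)|}\bigr).
\]
By~\eqref{eq:taylor} with $k=1$, the error and its $z$-derivatives have norm
$O(\epsilon\|b\|_{1,p})$. It remains to note that $\nabla_z(z\cdot Nb)=Nb$
and $\D(z\cdot Nb)=-z\cdot Nb+O_z(\epsilon|b|)$.
\end{proof}

\subsection{Stability of the moment conditions}\label{app:stability}

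\begin{lemma}[From $L^2$ to $L^p$]\label{lem:commutator}
Let $V$ be $V^{\rm den}$ or $V^{\rm nor}$. Let $W$ be a space of bounded
functions or normal fields, respectively, with $\dim W=\dim V$. Suppose that
\begin{equation}\label{eq:invariant}
 \dist_{L^s}(\x g,W)\le C_s\delta\|g\|_s\qquad(g\in W,\ 1<s\le2).
\end{equation}
If the bound
\begin{equation}\label{eq:infsup}
 \|a\|_p\le C_p\sup_{g\in W,\ \|g\|_{p'}\le1}\int a\cdot g\,d\nu
 \qquad(a\in V)
\end{equation}
holds for $p=2$, then it holds for every $2\le p<\infty$.
\end{lemma}

\begin{proof}
Let $R$ be the projection onto $V$ along $W^\perp$. Its adjoint $R^*$
projects onto $W$. The case $p=2$ says that $R$ exists and is uniformly
bounded on $L^2$. Conversely, a uniform bound on $L^p$
implies~\eqref{eq:infsup}, since $\int a\cdot g=\int a\cdot R^*g$ for $a\in V$
and all $g$. It therefore suffices to pass from a bound on $L^p$, $p\ge2$, to
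a bound on $L^s$, for finite $s>p$ with $\kappa=d/p-d/s\le1/2$. Finitely many
such steps reach any exponent.

The inverse inequality gives $\|R\|_{p\to s}\lesssim\delta^{-\kappa}$. The
commutator with a coordinate is
\[
 [\x,R]=(I-R)(I-\Pi)\x R-R\x(I-R).
\]
By Lemma~\ref{lem:spline}(b), the operator $(I-\Pi)\x R$ has norm $O(\delta)$
on $L^p$ and $O(\delta^{1-\kappa})$ from $L^p$ to $L^s$. The operator
$R\x(I-R)$ has range in $V$, and its adjoint $(I-R^*)\x R^*$ has norm
$O(\delta)$ on $L^{p'}$ by~\eqref{eq:invariant}. Therefore
\[
 \|[\x,R]\|_{p\to s}\lesssim\delta^{1-\kappa}.
\]

Choose $\omega_0\in C_c^\infty(\R^D)$ equal to one near the origin, and put
$\omega_k(y)=\omega_0(y)-\omega_0(2y)$ for all $k\ge1$. The operator $R$ has
finite rank and so has a kernel $R(x,x')$. Write $R=\sum_{k\ge0}R_k$, where
$R_k$ has kernel $R(x,x')\,\omega_k((x-x')/(2^k\delta))$.

Multiplying a kernel by $\omega((x-x')/t)$, for a fixed
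$\omega\in C_c^\infty$, increases its $L^p\to L^s$ norm by at most a constant
factor, uniformly in $t>0$. Indeed, Fourier inversion writes the new operator
as an integral, against $\widehat\omega$, of conjugates of the old one by
unimodular functions. For $k=0$, apply this to $R$. For $k\ge1$, write
$\omega_k(y)=\sum_iy_i\{y_i\omega_k(y)/|y|^2\}$ and apply it to the
commutators $[\x_i,R]$, whose kernels are $(x_i-x_i')R(x,x')$. In both cases
\[
 \|R_k\|_{p\to s}\lesssim2^{-k}\delta^{-\kappa}.
\]

Partition $\R^D$ into cubes $K$ of side $2^k\delta$. On $K$, the function
$R_kg$ depends only on the values of $g$ in a fixed dilate $K^+$, and
$\nu(K^+)\lesssim(2^k\delta)^d$. H\"older's inequality gives
\[
 \|R_kg\|_{L^s(K)}\lesssim2^{-k}\delta^{-\kappa}\|g\|_{L^p(K^+)}
 \lesssim2^{-k(1-\kappa)}\|g\|_{L^s(K^+)}.
\]
The dilates have bounded overlap, so $\|R_k\|_{s\to s}\lesssim2^{-k/2}$.
Summing over $k$ completes the step.
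\end{proof}

Now let $\zeta$ be a candidate. For $g\in W^{1,s}$ with $1<s\le2$, let $u_g$
be the solution in (F1) of $Lu_g=g-\int gq\,d\nu$, and put
$a_g=\Pi^\circ(qu_g)\in V^\circ$. Lemma~\ref{lem:spline}(c) gives
\begin{equation}\label{eq:dual}
 \|u_g\|_{3,s}\lesssim\|g\|_{1,s},\qquad
 \|a_g/q-u_g\|_{l,s}\lesssim\delta^{3-l}\|g\|_{1,s}\quad(l\le2).
\end{equation}

\begin{lemma}[Stability]\label{lem:stability}
For each $2\le p<\infty$ there is $c_*>0$ such that, if $c_t\le c_*$, then at
every candidate $\zeta$ and for every $w=(a,b)\in\V$,
\begin{gather}
 \|w\|_{(p)}\lesssim\sup\bigl\{\E_\zeta[B_wG_{w'}]:
   w'\in\V,\ \|G_{w'}\|_{\zeta,p'}\le1\bigr\},\label{eq:stable}\\
 \|a\|_{1,2}+\epsilon^{-2}\|b\|_2\lesssim\|\nabla B_w\|_{\zeta,2}.
 \label{eq:coercive}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Density block.} We apply Lemma~\ref{lem:commutator} to $V^{\rm den}$
and
\[
 W=\{L(a/q)+c:a\in V^\circ,\ c\in\R\}.
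\]
Let $1<s\le2$. For $g=L(a/q)+c$ we have $c=\int gq\,d\nu$, so (F1) gives
$|c|+\|a\|_{2,s}\asymp\|g\|_s$. In particular $\dim W=\dim V^{\rm den}$.
By~\eqref{eq:dual} with $l=2$,
\begin{equation}\label{eq:jackson}
 \dist_{L^s}(g_1,W)\lesssim\delta\|g_1\|_{1,s}
 \qquad\text{for all }g_1\in W^{1,s}.
\end{equation}
To check~\eqref{eq:invariant}, write $\x g=L(a_1/q)+g_1$, where
\[
 a_1=\x a-q\int\x a\,d\nu,\qquad g_1=c\x+[\x,L](a/q).
\]
The commutator $[\x,L]$ has order one and Lipschitz coefficients. Thus
$\|g_1\|_{1,s}\lesssim\|g\|_s$, and~\eqref{eq:jackson} handles $g_1$. The
function $a_1$ has mean zero, and Lemma~\ref{lem:spline}(b), together with
(c) for $u=1$, gives $\|a_1-\Pi^\circ a_1\|_{2,s}\lesssim\delta\|a\|_{2,s}$.
This proves~\eqref{eq:invariant}.

For the case $p=2$ of~\eqref{eq:infsup}, let $\Pi_W$ be the orthogonal
projection onto $W$. If $a\in V^\circ$, the Poincar\'e and inverse
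inequalities give
\[
 \|a\|_{1,2}^2\lesssim\int aL(a/q)\,d\nu
 \lesssim\|\Pi_Wa\|_2\|a\|_{2,2}
 \lesssim\delta^{-1}\|\Pi_Wa\|_2\|a\|_{1,2}.
\]
Then~\eqref{eq:jackson} yields
$\|a\|_2\le\|\Pi_Wa\|_2+C\delta\|a\|_{1,2}\lesssim\|\Pi_Wa\|_2$. For general
$a\in V^{\rm den}$, subtract $\varphi_0\int a\,d\nu$ and note that
$|\int a\,d\nu|\lesssim\|\Pi_Wa\|_2$, because $1\in W$.

\emph{Normal block.} Define a symmetric map $\mathsf M$ on the normal spaces
of $\M$ by $b\cdot\mathsf Mb'=q\,Nb\cdot Nb'$. It is bounded, and it is
uniformly positive by~\eqref{eq:transversal}. For $W=\mathsf MV^{\rm nor}$,
positivity gives~\eqref{eq:infsup} at $p=2$, and Lemma~\ref{lem:spline}(b)
gives~\eqref{eq:invariant}. Lemma~\ref{lem:commutator} applies again.

\emph{Conclusion.} Given $w$, the two blocks provide $w'=(a',b')\in\V$ with
$\|a'\|_{2,p'}+\epsilon^{-3}\|b'\|_{p'}\lesssim1$ and
\begin{equation}\label{eq:leading}
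 \int aL(a'/q)\,d\nu+\epsilon^{-4}\int q\,Nb\cdot Nb'\,d\nu
 \gtrsim\|w\|_{(p)}.
\end{equation}
The inverse inequality and $\|q\|_{3,\infty}\lesssim\delta^{-1}$ give
$\|a'/q\|_{3,p'}\lesssim\delta^{-1}$. Since $\epsilon/\delta=\sqrt{c_t}$,
Lemma~\ref{lem:expansion} and the inverse inequality show that
\begin{gather*}
 \|B_w-a/q-z\cdot Nb/\epsilon\|_{\zeta,p}\lesssim\sqrt{c_t}\,\|w\|_{(p)},\\
 \|G_{w'}-L(a'/q)-z\cdot Nb'/\epsilon^3\|_{\zeta,p'}\lesssim\sqrt{c_t}.
\end{gather*}
As $z$ is standard normal and independent of $x$, the product of the main
terms has mean equal to the left side of~\eqref{eq:leading}. Hence
$\|G_{w'}\|_{\zeta,p'}\lesssim1$ and
$\E_\zeta[B_wG_{w'}]\ge(c-C\sqrt{c_t})\|w\|_{(p)}$, which
proves~\eqref{eq:stable} for small $c_t$.

In the same way, $\nabla B_w$ differs from $\nabla_S(a/q)+\epsilon^{-2}Nb$ by
at most $C\sqrt{c_t}(\|a\|_{1,2}+\epsilon^{-2}\|b\|_2)$ in
$\|\cdot\|_{\zeta,2}$. The two main terms are pointwise orthogonal, so the
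Poincar\'e inequality and~\eqref{eq:transversal} give~\eqref{eq:coercive}.
\end{proof}

\subsection{Sampling error and pilot localization}\label{app:noise}

From now on $\sigma$ and $p$ are as in~\eqref{eq:exponents}, $c_t\le c_*$ is
fixed, and $n$ is large. Let $Q^*$ and $\varrho_*$ be the posterior and the
scaled distance for the truth. Extend a function $g$ on $\M$ to $\R^D$ by
$\widetilde g(y)=Q^*[g]$.

\begin{lemma}[Two statistics]\label{lem:noise}
With the eigenpairs of (F3), define
\[
 \Lambda_n=\bigl\|e^{4\varrho_*}(p_n/p_*-1)\bigr\|_{L^p(p_*)},\qquad
 \Xi_n^2=\sum_{m\text{ admissible}}\ \sum_{\vartheta_k\le\delta^{-2}}
 \frac{\{\int(p_n-p_*)\widetilde g_k\}^2}{1+\vartheta_k}.
\]
Then $\E\Lambda_n^p\lesssim\delta^{\eta p}$ and
$\E\Xi_n^2\lesssim\delta^{2\eta+2}$.
\end{lemma}

\begin{proof}
The ratio $p_n(y)/p_*(y)$ is an average of independent nonnegative variables
with mean one. By~\eqref{eq:posterior} they are
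$O(\epsilon^{-d}e^{4\varrho_*})$. As $n\epsilon^d\ge1$, (F4) gives
$\E|p_n/p_*-1|^p\lesssim e^{C\varrho_*}(n\epsilon^d)^{-p/2}$. Integrating
against $e^{4p\varrho_*}p_*$ and using $\varrho_*\le|z|$ proves the first
bound.

By Jensen's inequality, the centered variable $\int(p_n-p_*)\widetilde g_k$
has variance at most $n^{-1}\int g_k^2q^*d\nu\lesssim n^{-1}$. Since $d>2$,
(F3) gives $\E\Xi_n^2\lesssim n^{-1}\delta^{2-d}\asymp\delta^{2\eta+2}$.
\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
With probability $1-O(n^{-1})$, the index $\widehat m$ is admissible, all
pilot observations lie in its tube, and
$\|\widetilde\zeta-\zeta^*\|_{\mathcal C}
\lesssim\delta^{\eta-1}\sqrt{\log n}=o(r_n)$.
\end{lemma}

\begin{proof}
Partition a ball containing all supports into finitely many cells of diameter
at most $a_0/2$. Chebyshev's inequality for the cell frequencies shows that
the first empirical law is within $a_0$ of $P^*$ in $W_2$, with probability
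$1-O(n^{-1})$. Then $\widehat m$ is admissible by the triangle inequality,
and~\eqref{eq:truth} gives the tube condition. By a union bound, it remains
to treat one fixed admissible reference.

The points $x_i$ have density $q^*$, and $X_i-x_i=v^*(x_i)$. For bounded $g$,
let $\widehat\Pi g\in V$ have as its coefficients the sample means of
$(g\cdot\widetilde\psi_{jk})(x_i)$. Duality in (B2) gives
$\|\widetilde\psi_{jk}\|_s^s\lesssim\delta^{-d(s/2-1)}$ for $2\le s<\infty$
and $j\le J$. By (F4), a coefficient deviates from its mean by more than
$K\sqrt{\log n/n}$ with probability $O(n^{-cK^2}+(n\delta^d)^{1-s/2})$. This
is $O(n^{-2})$ for large fixed $s$ and $K$. There are $O(n)$ coefficients, so
(B1) gives, with probability $1-O(n^{-1})$,
\begin{equation}\label{eq:pilot}
 \|\widehat\Pi g-\Pi(q^*g)\|_{l,\infty}
 \lesssim\delta^{\eta-l}\sqrt{\log n},\qquad l=0,1.
\end{equation}

Take $g=1$ in the first sample. By Lemma~\ref{lem:spline}(a), the difference
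$\widehat\Pi1-q^*$ obeys the bound in~\eqref{eq:pilot}. Clipping is therefore
inactive, and $\widetilde f-q^*$ obeys the same bound. So does
$e=v^*(q^*/\widetilde f-1)$, and interpolation gives
$\|e\|_{C^{1/2}}\lesssim\delta^{\eta-1/2}\sqrt{\log n}$. Now condition on the
first sample and take $g=v^*/\widetilde f$ in the second. Then
\[
 \widetilde v-v^*=\{\widehat\Pi g-\Pi(q^*g)\}+\Pi e+(\Pi v^*-v^*).
\]
By~\eqref{eq:pilot} and Lemma~\ref{lem:spline}(a), each term has
$W^{1,\infty}$ norm $O(\delta^{\eta-1}\sqrt{\log n})$.
\end{proof}

\subsection{The minimizer and its Wasserstein error}\label{app:root}

The rest of the argument is deterministic. We work on the event $\mathcal E$
of Appendix~\ref{app:main}, with the reference $\widehat m$ and an arbitrary
hidden parameter. Put $e_n=\delta^\eta+\Lambda_n\le2\delta^{\eta-\sigma}$.

\begin{lemma}[The minimizer is a root]\label{lem:root}
The loss has a unique minimizer $\zeta$ among the feasible candidates. It
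solves~\eqref{eq:score} and satisfies
\[
 \|\zeta-\zeta^*\|_{(p)}+\|\chi_\zeta\|_{\zeta,p}\lesssim e_n,\qquad
 \|\zeta-\zeta^*\|_{(\infty)}=o(1).
\]
\end{lemma}

\begin{proof}
\emph{A feasible ball.} Let $\zeta^0=(\Pi^\circ r^*,\Pi v^*)$.
Lemma~\ref{lem:spline}(a) shows that $\zeta^0-\zeta^*$ is $O(\delta^\eta)$ in
both $\|\cdot\|_{(\infty)}$ and $\|\cdot\|_{\mathcal C}$. For a constant $K$
to be chosen, let $\mathcal B=\{w\in\V:\|w\|_{(p)}\le Ke_n\}$. Take
$w=(a,b)\in\mathcal B$ and put $\zeta=\zeta^0+w$. Since $d/p\le\sigma$, (B2)
and the inverse inequality give, for $j\le J$,
\[
 2^{jd/2}\{|c_{jk}(a)|+\delta^{-1}|c_{jk}(b)|\}
 +\|w\|_{(\infty)}+\|w\|_{\mathcal C}\lesssim K\delta^{\eta-2\sigma}.
\]
The right side is $o(\delta^\beta)$, and $\zeta^0$ satisfies~\eqref{eq:box}
with $A/8$. Hence $\zeta$ satisfies~\eqref{eq:box}. It follows that
$\|\zeta_{\le j_0}-\zeta^*\|_{\mathcal C}\le\min(\lambda,\rho)/16+o(1)$, which
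with~\eqref{eq:truth} gives~\eqref{eq:coarse}. The right side is also
$o(r_n)$, so $\zeta$ is feasible by Lemma~\ref{lem:pilot}.

\emph{A root in the ball.} At this $\zeta$, linearity of $B$ gives
\[
 \chi_\zeta+B_w=\frac{p_n-p_*}{p_\zeta}+B_{\zeta^*-\zeta^0}
 +\Bigl(\frac{p_*}{p_\zeta}-1-B_{\zeta^*-\zeta}\Bigr).
\]
We bound the three terms in $\|\cdot\|_{\zeta,p}$ by
Lemma~\ref{lem:posterior}. The first is $O(\Lambda_n)$, because
$p_*/p_\zeta\lesssim e^{4\varrho_*}$. The second is $O(\delta^\eta)$. The
third is $O(\|\zeta-\zeta^*\|_{(\infty)}\|\zeta-\zeta^*\|_{(p)})=o(e_n)$.
Thus, for large $n$,
\begin{equation}\label{eq:residual}
 \|\chi_\zeta+B_w\|_{\zeta,p}\le Ce_n,
\end{equation}
with $C$ independent of $K$. Define $w^+\in\V$ by the square linear system
\[
 \E_\zeta[B_{w^+}G_{w'}]=\E_\zeta[(\chi_\zeta+B_w)G_{w'}]
 \qquad(w'\in\V).
\]
By~\eqref{eq:stable} and~\eqref{eq:residual}, the system is invertible and
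$\|w^+\|_{(p)}\le C'e_n$, with $C'$ independent of $K$. Its entries are
continuous in $w$. For $K=C'$, Brouwer's theorem gives a fixed point
$w^+=w$ in $\mathcal B$. The corresponding $\zeta$ solves~\eqref{eq:score}.
The bound on $\chi_\zeta$ follows from~\eqref{eq:residual}
and~\eqref{eq:crude}.

\emph{Minimality.} Keep this $\zeta$, and now let $\zeta+w$ be any feasible
candidate, with $w=(a,b)\ne0$. Put $I=\|a\|_2+\epsilon^{-2}\|b\|_2$. Both
candidates lie in the pilot ball, so
$\|a\|_\infty+\|b\|_\infty\le2r_n=o(\epsilon)$. By
Lemma~\ref{lem:posterior}, the function $F$ in~\eqref{eq:identity} is
$B_w+F_2$, where $F_2=O_z(\av{|w|_\epsilon^2})$. Therefore
\[
 \|\nabla F_2\|_{\zeta,2}
 \lesssim\epsilon^{-1}\bigl\|a^2+\epsilon^{-2}|b|^2\bigr\|_2
 \lesssim(r_n/\epsilon)I=o(I),
\]
and~\eqref{eq:coercive} gives $\E_\zeta|\nabla F|^2\gtrsim I^2$.

In the last term of~\eqref{eq:identity}, the score equation removes
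$\mathcal G_\zeta B_w$. The remaining factor
$|\nabla F|^2-2\mathcal G_\zeta F_2$ is
$O_z(\epsilon^{-2}\av{|w|_\epsilon^2})$. By the H\"older and inverse
inequalities, that term is in absolute value at most
\[
 C\epsilon^{-2}\|\chi_\zeta\|_{\zeta,p}\|w\|_{(2p')}^2
 \lesssim\epsilon^{-2}e_n\delta^{-d/p}\|w\|_{(2)}^2
 \lesssim\delta^{\eta-2-2\sigma}I^2=o(I^2).
\]
Hence $\mathcal L_n(\zeta+w)>\mathcal L_n(\zeta)$.
\end{proof}

\begin{lemma}[Weak error]\label{lem:weak}
The minimizer in Lemma~\ref{lem:root} satisfies
$W_2(P^*,P_\zeta)\lesssim\delta e_n+\Xi_n$.
\end{lemma}

\begin{proof}
Let $\|g\|_{1,2}\le1$. Applying~\eqref{eq:rule} and~\eqref{eq:taylor} at the
truth gives, for $x\in\M$,
\begin{equation}\label{eq:extension}
 \widetilde g(\Phi^*(x)+\epsilon z)=g(x)+O_z(\epsilon F_0(x)),
 \qquad\|F_0\|_2\lesssim1.
\end{equation}
Replacing $\Phi^*$ by $\Phi$ shifts $z$ by $(v-v^*)/\epsilon$, a vector of
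length at most one. So~\eqref{eq:extension} remains true after this
replacement, and its left side changes by at most $Ce^{C|z|}F_0|v-v^*|$.
Integrating in $x$ and $z$ yields
\begin{equation}\label{eq:unsmooth}
 \Bigl|\int(p_\zeta-p_*)\widetilde g-\int(q-q^*)g\,d\nu\Bigr|
 \lesssim\epsilon\|q-q^*\|_2+\|v-v^*\|_2\lesssim\delta e_n.
\end{equation}

Next we approximate $\widetilde g$ by a test function. Split
$G_{(a_g,0)}=G_{(qu_g,0)}+G_{(a_g-qu_g,0)}$. In $\|\cdot\|_{\zeta,2}$, the
first part is within $O(\epsilon)$ of $Lu_g=g-\int gq\,d\nu$, by
Lemma~\ref{lem:expansion}. The second is $O(\epsilon^{-2}\delta^3)$,
by~\eqref{eq:crude} and~\eqref{eq:dual}. Together with the version
of~\eqref{eq:extension} for $\Phi$, this gives
\[
 \Bigl\|\widetilde g-G_{(a_g,0)}-\int gq\,d\nu\Bigr\|_{\zeta,2}
 \lesssim\delta.
\]
The residual $\chi_\zeta$ is orthogonal to $G_{(a_g,0)}$ and to constants, so
$|\int(p_n-p_\zeta)\widetilde g|\lesssim\delta e_n$. Combining this
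with~\eqref{eq:unsmooth},
\begin{equation}\label{eq:linear}
 \int(q-q^*)g\,d\nu=\int(p_n-p_*)\widetilde g+O(\delta e_n).
\end{equation}

Split $g$ in the eigenbasis at $\vartheta_k=\delta^{-2}$, and
apply~\eqref{eq:linear} to the low part. By Cauchy--Schwarz, the integral on
the right is $O(\Xi_n)$. The high part has $L^2$ norm $O(\delta)$, so its
pairing with $q-q^*$ is $O(\delta e_n)$. By (F2),
$W_2(q\nu,q^*\nu)\lesssim\delta e_n+\Xi_n$. Finally, $\Phi^*$ is Lipschitz,
and coupling $\Phi(x)$ with $\Phi^*(x)$ under $q\nu$ gives
\[
 W_2(P^*,P_\zeta)\lesssim W_2(q\nu,q^*\nu)+\|v-v^*\|_2
 \lesssim\delta e_n+\Xi_n.\qedhere
\]
\end{proof}

\end{document}
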